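# The exact price of small residues in rational approximation of the exponential on infinite sectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational approximants to $e^{-z}$ are often evaluated as sums of simple fractions, and large residues then cause cancellation. Fix an infinite sector of opening $0\le\beta<\pi$ and a number $\sigma>0$. We find the asymptotically least number of simple poles that gives uniform error $e^{-L}$ when the absolute sum of the terms is at most $e^{\sigma L}$. This number is $(\Psi_\beta(\sigma)+o(1))L$ as $L\to\infty$, where $\Psi_\beta$ is given by explicit integrals. The Gonchar–Rakhmanov rate is attainable exactly when $\sigma$ is at least an explicit threshold. Below the threshold, all asymptotically optimal sequences share a new limiting pole measure, supported on a vertical segment joined to two analytic arcs. The formula comes from transplanting the unconstrained equilibrium differential by a Schwarz–Christoffel slit map.

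## 1. Introduction

Xue and Zhang [14] recently proved that the optimal convergence rate for the exponential on an infinite sector determines the limiting distribution of the poles. Their limiting arc passes through the left half-plane, where $e^{-z}$ is large. This raises a question about the other half of a partial fraction expansion. Does optimal accuracy force large residues, and exactly how much accuracy must be given up to make them smaller?

Fix $0\le\beta<\pi$, and let $\Sigma=\{te^{i\vartheta}:t\ge0,\ |\vartheta|\le\beta/2\}$ and $D=\mathbb C\setminus\Sigma$. For
$$r(z)=c_0+\sum_{j=1}^n\frac{c_j}{z-p_j},\qquad p_j\in D\text{ distinct},\quad c_1,\dots,c_n\neq0,$$
define
$$\mathcal M(r)=|c_0|+\sum_j\frac{|c_j|}{\operatorname{dist}(p_j,\Sigma)},\qquad \mathcal M_0(r)=|c_0|+\sum_j\frac{|c_j|}{|p_j|}\le\mathcal M(r).$$
Suppose that $r$ is applied to a matrix with numerical range in $\Sigma$. A relative error $\mathsf u$ in each term then changes the sum by at most $\mathsf u\mathcal M(r)$. At $z=0$ the change can be as large as $\mathsf u\mathcal M_0(r)$.

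Let $N_\beta(L,K)$ be the least $n$ for which some such $r$ satisfies
$$\|e^{-z}-r\|_\Sigma\le e^{-L},\qquad \mathcal M(r)\le e^K,$$
with $N_\beta=\infty$ if there is none. The poles may lie anywhere in $D$.

### 1.1. The classical rate and the question of cancellation

Put $\eta=(\pi-\beta)/(2\pi)$ and $\alpha=\eta+\frac12$. Let $\theta\in(\pi/2,\pi)$ be the unique solution of $\mathsf P_\eta(\cos\theta)=0$, where $\mathsf P_\eta$ is the Ferrers function [14, Lemma 3.1]. Write $A=e^{i\theta}$ and $m=\sin^2(\theta/2)$. Without a bound on residues, the optimal root factor is the Gonchar–Rakhmanov constant [6]. In the form given in [14], it is
$$\rho_\beta=\exp[-\pi\mathcal K(1-m)/\mathcal K(m)],$$
where $\mathcal K$ is the complete elliptic integral with parameter $m$.

Let $R(w)=\sqrt{(w-A)(w-\bar A)}$ be positive for $w>0$, and set
$$\phi(w)=1+C_\beta\int_w^\infty\frac{dt}{t^{1+\eta}R(t)},\qquad C_\beta=\eta\,\mathsf P_{\eta-1}(\cos\theta)>0.\tag{1.1}$$
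For $0<w_1\le w_2$, define
$$X(w)=\int_0^w\frac{\alpha t^{\alpha-1}(t-b)}{\sqrt{(t-w_1)(t-w_2)}}\,dt,\qquad T(w)=\int_0^w\phi\,dX.\tag{1.2}$$
These functions are continued from $(0,w_1)$, where they are positive, into the upper half-plane $\mathbb H$. The number $b\in[w_1,w_2]$ is fixed by $X(w_1)=X(w_2)$.

If $w_1=w_2$, then $X=w^\alpha$, and we write $T_*$ for $T$. Define $w_*>0$ and the threshold $\sigma_\beta\in(0,1)$ by
$$T_*(w_*)=\operatorname{Re}T_*(A),\qquad \sigma_\beta=w_*^\alpha/T_*(w_*).\tag{1.3}$$

**Theorem 1.1 (The trade-off).** *For every $\sigma>0$, the limit*
$$\Psi_\beta(\sigma)=\lim_{L\to\infty}N_\beta(L,\sigma L)/L$$
*exists and is continuous in $\sigma$. It equals $1/\log(1/\rho_\beta)$ for $\sigma\ge\sigma_\beta$ and is strictly decreasing on $(0,\sigma_\beta]$. For each $\sigma\in(0,\sigma_\beta]$, exactly one pair $0<w_1\le w_2$ satisfies*
$$\operatorname{Re}T(A)=T(w_1),\qquad X(w_1)=\sigma T(w_1),\tag{1.4}$$
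*and for this pair*
$$\boxed{\ \Psi_\beta(\sigma)=\frac1\pi\,\frac{\operatorname{Im}T(A)}{\operatorname{Re}T(A)}.\ }\tag{1.5}$$
*The same statements hold with $\mathcal M_0$ in place of $\mathcal M$.*

**Theorem 1.2 (Pole rigidity under a residue bound).** *For each $0<\sigma<\sigma_\beta$ there is a positive measure $\nu$ of mass $\Psi_\beta(\sigma)$ with the following property. Suppose that $L\to\infty$ and that $r_L$ has at most $(\Psi_\beta(\sigma)+o(1))L$ poles, all simple, with*
$$\|e^{-z}-r_L\|_\Sigma\le e^{-L+o(L)},\qquad \mathcal M_0(r_L)\le e^{\sigma L+o(L)}.$$
*Then $L^{-1}\sum_j\delta_{p_j/L}\to\nu$ weakly on the Riemann sphere. The support of $\nu$ is a simple arc in $D$. It consists of a nondegenerate segment of the line $\operatorname{Re}z=-\sigma$ and two conjugate analytic arcs that leave its ends into $\operatorname{Re}z>-\sigma$.*

On the half-line, numerical evaluation of (1.3) gives $\sigma_0\approx0.176$. Thus approximation at Halphen's rate needs about $18\%$ more working digits than it delivers. The decimal values in this paper are not certified, and no proof uses them.

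### 1.2. What is known and what is added

Growth of the coefficients is a familiar difficulty. Calvetti, Gallopoulos and Reichel [2] avoid it by using incomplete partial fractions. Quadrature of the Bromwich integral gives rational approximants whose residues are the quadrature weights [12]. In that setting, López-Fernández and Palencia [8] obtained errors $e^{-cn/\log n}$. Geometrically convergent rules with parameters that control round-off were developed in [9, 13, 3], and Deniskin and Poloni [4] discuss the size of the weights for approximants computed by the AAA algorithm. These works analyze particular constructions. We know of no earlier determination of the best geometric rate under a residue bound.

The unconstrained rate is due to Gonchar and Rakhmanov [6]. The unconstrained pole law and the function $\phi$, up to normalization, come from [14], which credits the announcement of the half-line law to Stahl and Schmelzer. When $w_1=w_2$, our arguments recover these results, and we do not claim that case as new.

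Several tools are borrowed. Taking subharmonic limits in an identity $U+V=Q$ follows Eremenko and Sodin [5]. The weights in Section 4 are those of the $g$-function normalization in Riemann–Hilbert analysis, as in [1]. The use of multipoint Padé approximants on a symmetric contour goes back to Stahl [11] and to [6]. Keeping a complex velocity fixed while changing the physical domain is the hodograph method of free-streamline theory.

The new difficulty is that the optimal contour meets an obstacle, along which the two normal derivatives of its potential differ. The S-property required in [6] therefore fails. Moreover, convergence of potentials does not by itself bound residues, since poles may nearly coalesce.

### 1.3. Consequences and organization

Section 2 fixes the scaling, and Section 3 constructs the contour. Section 4 proves the lower bound and rigidity, and Section 5 constructs matching approximants. Section 6 completes the proofs. It also gives the rate per pole, the cost at a prescribed working precision, and the behavior of $\Psi_\beta$ at both ends of $(0,\sigma_\beta)$.

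## 2. The constrained problem and its natural scaling

Dilation preserves $\Sigma$, $\mathcal M$ and $\mathcal M_0$. We therefore replace the target by $f_L(z)=e^{-Lz}$. Since $|p|/|z-p|\le1+|z|/|z-p|$, we have
$$\int_{|z|<\varrho}|r|\,dx\,dy\le3\pi\varrho^2\mathcal M_0(r).\tag{2.1}$$
This is the only way in which the residue bound enters the lower estimate.

Write $G^\mu$ for the Green potential of $\mu$ in $D$, $\mathcal V^\mu=-\int\log|\cdot-t|\,d\mu(t)$ for its logarithmic potential, and $|\mu|$ for its mass. We use three standard facts [7, §3.2], [10].

**(P1)** Let $H_L$ be holomorphic in a domain and locally bounded by $e^{O(L)}$. Along a subsequence, $L^{-1}\log|H_L|$ either tends locally uniformly to $-\infty$ or converges in $L^1_{\rm loc}$ to a subharmonic function. We call the result the *exponent* of $H_L$. In the second case the gradients converge in $L^1_{\rm loc}$, and the zero-counting measures divided by $L$ converge to the Riesz measure. A continuous exponent is also a locally uniform asymptotic upper bound.

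**(P2)** If $U+V=Q$, with exponents $u,v,q$, then at every point
$$\text{the two largest of }u,\ v,\ q\text{ are equal.}\tag{2.2}$$
Indeed, each exponent is at most the maximum of the other two almost everywhere, and hence everywhere.

**(P3)** Monic polynomials of degree $o(L)$ with zeros in a fixed compact set are bounded by $e^{o(L)}$ on compact sets and have exponent zero. Suppose that the exponent of $H_L$ is harmonic. Then $H_L$ has $o(L)$ zeros in any relatively compact subdomain. After these are divided out, the convergence in (P1) is locally uniform in that subdomain.

## 3. An explicit realization of the constrained equilibrium

### 3.1. The slope function

We take two facts from [14, Lemmas 3.2 and 3.3], where, at unit scale, $\phi$ is the function $-\alpha^{-1}w^{-\eta}F$. First, $\phi^2$ is holomorphic in $\mathbb H$, and its only zero there is a simple zero at $A$. Second,
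$$\int_0^A\frac{dt}{\sqrt t\,R(t)}=\mathcal K(1-m)+i\mathcal K(m).$$
Thus $\phi$ is single-valued on the double cover of $\mathbb H$ branched at $A$, and it changes sign with the sheet. This cover is simply connected, so $T(A)$ is independent of the path. Integration by parts gives
$$T_*(A)=C_\beta\bigl(\mathcal K(1-m)+i\mathcal K(m)\bigr).\tag{3.1}$$

On the positive axis, $\phi$ decreases from $+\infty$ to $1$. We have $\phi=(C_\beta/\eta)w^{-\eta}+O(1)$ at zero and $\phi=\pm1+O(|w|^{-1-\eta})$ at infinity. Continuation past zero to the negative axis keeps $R$ positive and so reaches the sheet on which $\phi(\infty)=-1$. Hence
$$\phi(-s)=-1+C_\beta e^{-i\pi\eta}\int_s^\infty\frac{dt}{t^{1+\eta}R(-t)},\qquad s>0.\tag{3.2}$$

**Lemma 3.1.** *The function $\phi^2$ maps $\mathbb H$ conformally onto a domain that contains $[0,1)$ and omits $[1,\infty)$. The preimage of $[0,1)$ joins $A$ to infinity.*

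*Proof.* The ray (3.2) lies in the open lower half-plane. Therefore $\phi^2$ maps the extended real line bijectively onto a Jordan curve on the sphere, and this curve meets $[0,\infty)$ exactly in $[1,\infty)$. The number of preimages is constant on each side of the curve.

Large values occur only near $w=0$, where $\phi^2\sim(C_\beta/\eta)^2w^{-2\eta}$. So large positive imaginary values are not taken, and one side is omitted. By openness the curve itself is omitted. The other side contains $0$, which is taken once, and hence contains $[0,1)$. The boundary value $1$ corresponds to $w=\infty$. ∎

### 3.2. The slit and the level condition

By the Schwarz–Christoffel formula, $X$ maps $\mathbb H$ onto the wedge $0<\arg x<\pi\alpha$ with a vertical slit removed. The slit has base $X(w_1)$ and tip $X(b)$. Call a pair $(w_1,w_2)$ *admissible for $\sigma$* if it satisfies (1.4).

**Lemma 3.2.** *Every $\sigma\in(0,\sigma_\beta]$ has an admissible pair. If $\sigma<\sigma_\beta$, every such pair has $w_1<w_2$.*

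*Proof.* Put $\lambda=w_2/w_1$ and $X_\lambda(s)=X(w_1s)/X(w_1)$. Then
$$X_\lambda'(s)=\text{const}\cdot\frac{s^{\alpha-1}(1-s/\hat b)}{\sqrt{(1-s)(1-s/\lambda)}},$$
where $\hat b=b/w_1$ is the mean of the density proportional to $s^{\alpha-1}((s-1)(\lambda-s))^{-1/2}$ on $(1,\lambda)$. A beta integral gives $\hat b/\lambda\to\eta/\alpha$ as $\lambda\to\infty$. The family therefore extends continuously to $\lambda\in[1,\infty]$, with $X_\infty'$ proportional to $s^{\alpha-1}(1-s)^{-1/2}$. On $(0,1)$, a constant multiple of this last function dominates every $X_\lambda'$.

The second equation in (1.4) reads
$$\int_0^1\phi(w_1s)\,dX_\lambda(s)=1/\sigma.\tag{3.3}$$
Its left side decreases strictly from $\infty$ to $1$ as $w_1$ increases. So (3.3) determines $w_1$ as a continuous function of $(\lambda,\sigma)\in[1,\infty]\times(0,1)$. The first equation becomes
$$\mathcal P(\lambda,\sigma):=\operatorname{Re}\int_{w_1}^A\phi(w)\,dX_\lambda(w/w_1)=0.$$
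The function $\mathcal P$ is continuous, as is seen by integrating along $[w_1,0]$ and $[0,A]$. By (1.3), $\mathcal P(1,\sigma_\beta)=0$. For $\sigma<\sigma_\beta$ and $\lambda=1$ we have $w_1<w_*$, and so $\mathcal P(1,\sigma)>0$.

It remains to show that $\mathcal P(\infty,\sigma)<0$. The function $X_\infty$ maps $\mathbb H$ onto the part of the wedge where $\operatorname{Re}x<1$, and $X_\infty=O(|s|^\eta)$ at infinity. Integration by parts gives
$$\mathcal P(\infty,\sigma)=-\operatorname{Re}\int_{w_1}^A(X_\infty-1)\,d\phi.$$
The integrand is $O(|w|^{-2})\,dw$ at infinity. We may thus integrate along the real axis to $+\infty$ and return along the curve of Lemma 3.1. On the first part, $X_\infty-1$ is imaginary and $\phi$ is real. The second part gives
$$\mathcal P(\infty,\sigma)=\int_0^1(\operatorname{Re}X_\infty-1)\,d\phi<0.$$
The intermediate value theorem completes the proof. ∎

### 3.3. The connecting arc and its two charges

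**Proposition 3.3.** *A pair admissible for $\sigma$ determines a compact, piecewise analytic simple arc $\Gamma\subset D$ and positive measures $\nu,\nu'$, each with support $\Gamma$ and bounded density. The function*
$$Y=G^{\nu+\nu'}+\operatorname{Re}z-1\tag{3.4}$$
*vanishes on $\Gamma$, and the following statements hold.*

1. *The arc extends by two tails, on which $Y>0$, to a simple contour $F$. The tails eventually follow rays $\arg z=\pm\vartheta$ with $\beta/2<\vartheta<\pi/2$. The contour divides $D$ into a part $D_{\rm in}$ adjoining $\Sigma$ and a part $D_{\rm out}$.*
2. *The open arc $\Gamma^\circ$ has a connected neighborhood $\mathcal N$ such that $Y<0$ and $\nabla Y\ne0$ on $\mathcal N\setminus\Gamma$. Put $Y_{\rm in}=Y\mathbf 1_{D_{\rm in}}$ and $Y_{\rm out}=Y\mathbf 1_{D_{\rm out}}$. In $\mathcal N$ we have $-\Delta Y_{\rm in}=2\pi\nu$ and $-\Delta Y_{\rm out}=2\pi\nu'$.*
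3. *The arc lies in $\operatorname{Re}z\ge-\sigma$. It meets the line $\operatorname{Re}z=-\sigma$ in a segment $I\subset\Gamma^\circ$, which is a point exactly when $w_1=w_2$. The measure $\xi=\nu-\nu'$ is nonnegative and is supported on $I$.*
4. *The mass $|\nu|$ equals the right side of (1.5).*

*Proof. The zero set.* Put $\ell=T(w_1)=\operatorname{Re}T(A)$. Sheet exchange sends $T$ to $2T(A)-T$, so the zero set of $\operatorname{Re}T-\ell$ is well defined in $\mathbb H$. It is regular except at $A$, where three arcs meet. It contains no loop, by the maximum principle on the cover.

We count its ends at the boundary, as in [14, Lemma 3.4]. On the negative axis $\arg X=\pi\alpha$, so (3.2) gives
$$\operatorname{Re}T=-\operatorname{Re}X=\sin(\pi\eta)|X|.\tag{3.5}$$
This supplies one transversal end. There is exactly one end at infinity, because $T\sim\pm w^\alpha$ and $T'\sim\pm\alpha w^{\alpha-1}$, with $\pi/2<\pi\alpha\le\pi$.

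On the nonnegative axis, $\operatorname{Re}T=\ell$ exactly on $[w_1,w_2]$. Since $dT/dX=\phi$ is real and nonzero along the slit, no zero arc approaches this interval except at $b$, and exactly one arrives there. There are thus three ends in all, and the arcs from $A$ use all three. Let $\Gamma_0$ be the arc from $b$ to $A$.

*The potential.* The map $z=-X(w)/\ell$ sends $\mathbb H$ onto the lower half of $D$ with a slit removed. Let $\Gamma$ be the image of $[w_1,w_2]\cup\Gamma_0$ together with its conjugate. Let $I$ be the part coming from $[w_1,w_2]$.

On $\mathbb H\setminus\Gamma_0$ take the branch of $T$ continued from zero. Set $Y=\operatorname{Re}T/\ell-1$, and extend $Y$ evenly across the real $z$-axis. Then $Y$ is continuous, harmonic off $\Gamma$, and zero on $\Gamma$. Also $|\nabla Y|=|\phi|$.

The three arcs divide $\mathbb H$ into three regions, and $Y$ changes sign across the two arcs other than $\Gamma_0$. Since $Y=-1$ at $w=0$, it is negative in both regions adjoining $\Gamma_0$ and positive in the third. Let $\mathcal N$ be the union of $\Gamma^\circ$ and the negative set of $Y$.

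Define $\nu$ and $\nu'$ as $(2\pi)^{-1}|\nabla Y|\,|dz|$ on the inner and outer sides of $\Gamma$. This gives statement 2. By (3.5), $Y-\operatorname{Re}z+1$ vanishes on $\partial D$. It is bounded at infinity, since there the chosen branch has $\phi=-1+O(|w|^{-1-\eta})$. This proves (3.4).

In particular $Y\ge\operatorname{Re}z-1$. Tails can therefore be drawn through the positive regions to the stated rays, which proves statement 1.

*The charges.* The two densities agree off $I$. A point of $I$ has an inner preimage in $[w_1,b]$ and an outer preimage in $[b,w_2]$. As $\phi$ is positive and decreasing on this interval, $\xi\ge0$.

Along $[w_1,b]\cup\Gamma_0$, the differential $dT$ is imaginary and the inner region stays on the left. Thus $\operatorname{Im}T$ increases, and
$$|\nu|=\frac{2}{2\pi\ell}\operatorname{Im}\bigl(T(A)-T(w_1)\bigr).$$
This is statement 4.

*The position of the arc.* Let $z_1$ minimize $\operatorname{Re}z$ on $\Gamma$. The maximum principle gives $G^{\nu+\nu'}\le1-\operatorname{Re}z_1$ throughout $D$. Hence $Y(z_1-t)\le-t$ for $t>0$.

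Suppose that $z_1\notin I$. Then either $z_1$ is an endpoint, where $\phi=0$, or the tangent at $z_1$ is vertical, so that $\phi$ is real. In both cases Lemma 3.1 gives $|\phi|<1$ there. This contradicts $|\nabla Y|=|\phi|$ and the preceding inequality. Statement 3 follows. ∎

In Sections 4 and 5 we fix an admissible pair and write
$$H=G^\nu-Y_{\rm in},\qquad \chi=Y_{\rm in}-Y_{\rm out}\qquad\text{on }\mathcal N.$$
Then $H$ is harmonic and $-\Delta\chi=2\pi\xi$.

## 4. The lower bound: from small residues to the equilibrium law

Both bounds use a single comparison function. We first record how its two definitions match across $F$.

**Lemma 4.1 (Matching).** *Let $q,u,v$ be exponents satisfying (2.2) on an open subset of $D$. On that set put*
$$\Phi=\begin{cases}G^\nu+\max(q,\,v-Y)&\text{in }D_{\rm in},\\ G^\nu+\max(q,\,u-Y)&\text{in }D_{\rm out}.\end{cases}$$
*Then $\Phi$ extends subharmonically across the open tails, and in $\mathcal N\setminus\Gamma$*
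$$\Phi=\max(H+v,\ H+u+\chi).\tag{4.1}$$

*Proof.* Near the tails $Y>0$. If $u\ne v$, then $q=\max(u,v)$, so the two definitions agree there.

In $\mathcal N\cap D_{\rm in}$ we have $\Phi=H+\max(q+Y,v)$ with $Y<0$. We may replace $q$ by $u$, because $q\ne u$ forces $v=\max(q,u)$.

In $\mathcal N\cap D_{\rm out}$ we have $\Phi=H+\max(q,u-Y)$. We may replace $q$ by $v$, because $q\ne v$ forces $u=\max(q,v)$. ∎

The second function in (4.1) need not be subharmonic on $I$. The residue bound ensures that the first function attains the maximum there.

**Proposition 4.2.** *Along a sequence $L\to\infty$, let $r_L$ be rational with $n_L=O(L)$ poles and $\|f_L-r_L\|_\Sigma\le e^{-L+o(L)}$. If $w_1<w_2$, assume also that the poles are simple and that $\mathcal M_0(r_L)\le e^{\sigma L+o(L)}$. Then*
$$\liminf n_L/L\ge|\nu|.$$
*If $n_L/L\to|\nu|$, the measures $\mu_L=L^{-1}\sum_j\delta_{p_j}$ converge weakly to $\nu$ on the sphere.*

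*Proof.* Let $Q$ be the Blaschke product of $D$ whose zeros are the poles of $r_L$. For large $L$, the maximum principle gives $|Qr_L|\le2$. Put
$$U=Qr_L/f_L,\qquad V=Q(f_L-r_L)/f_L,\qquad\text{so that}\quad U+V=Q.$$
Pass to a subsequence along which $\mu_L\to\mu$ vaguely in $D$ and the exponents $q,u,v$ exist. Then $q=-G^\mu$, since mass approaching the boundary contributes nothing to the potential.

*Subharmonicity.* By (4.1), $\Phi$ extends subharmonically to $\mathcal N$ away from the support of $\xi$. Suppose that $w_1<w_2$. By (2.1), $u\le q+\operatorname{Re}z+\sigma$ almost everywhere. Thus $u<q$, and consequently $v=q$, almost everywhere in $\operatorname{Re}z<-\sigma$.

The value of a subharmonic function at a point is the limit of its means over small half-discs. Hence $v=q$ on $I$, and then $u\le v$ on $I$ by (2.2). Since $\chi=0$ on $I$, the right side of (4.1) equals $H+v$ on $I$ and is at least $H+v$ nearby. It is upper semicontinuous and satisfies the submean inequality at each point of $I$. So $\Phi$ is subharmonic in $D$, apart from the two endpoints of $\Gamma$.

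*Boundary values.* We have
$$q\le0,\qquad u\le\operatorname{Re}z,\qquad v\le\max(0,\operatorname{Re}z),\qquad Y\ge\operatorname{Re}z-1.$$
As $\operatorname{Re}z$ is bounded below on $D_{\rm in}$, the function $\Phi$ is bounded above. In particular, the two endpoints are removable.

Apply the two-constants theorem to $Q(f_L-r_L)$ in $D\cap\{|z|<\varrho\}$. With $\omega_\varrho$ the harmonic measure of the circular part of the boundary, it gives
$$v-\operatorname{Re}z\le-1+(1+\varrho)\omega_\varrho.$$
By (3.4), $\limsup\Phi\le0$ at every finite boundary point. The extended maximum principle gives $\Phi\le0$. In particular,
$$G^\nu\le G^\mu\quad\text{in }D.\tag{4.2}$$

*Mass and rigidity.* Let $K\subset D$ be a smooth closed Jordan region with $\Gamma$ in its interior. Its Green equilibrium potential $G^{\kappa}$ equals a constant $c_K>0$ on $K$ and is smaller elsewhere. Therefore
$$0\le\int(G^\mu-G^\nu)\,d\kappa=\int G^\kappa\,d\mu-c_K|\nu|\le c_K(|\mu|-|\nu|).$$
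This proves the lower bound.

If $n_L/L\to|\nu|$, equality holds throughout. Then $\mu$ is carried by every such $K$, and hence by $\Gamma$. The function $G^\mu-G^\nu$ is nonnegative and harmonic in the connected set $D\setminus\Gamma$, and it vanishes somewhere on $\partial K$. It therefore vanishes identically, and $\mu=\nu$. No mass is lost in the limit, so the convergence is weak on the sphere. ∎

## 5. The upper bound: Padé approximants with controlled residues

**Proposition 5.1.** *For every $\epsilon>0$ and all large $L$, there is a rational function $r$ with at most $(|\nu|+\epsilon)L$ poles, all simple, such that*
$$\|f_L-r\|_\Sigma\le e^{-(1-\epsilon)L},\qquad \mathcal M(r)\le e^{(\sigma+\epsilon)L}.$$

It suffices to find such functions along a subsequence of any sequence $L\to\infty$. We may also allow fixed multiples of $\epsilon$ in the exponents. The proof has three stages: interpolation, a residue estimate up to a factor of degree $o(L)$, and removal of that factor.

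### 5.1. Interpolation on both sides of the contour

Orient $F$ upward. Cut off its tails along the rays, at points with $\operatorname{Re}z\ge2$, to obtain a compact arc $F_0$. Cauchy's formula gives, uniformly on $\Sigma$,
$$f_L(z)=\frac1{2\pi i}\int_{F_0}\frac{f_L(t)}{z-t}\,dt+O(e^{-2L}).\tag{5.1}$$
Map $D$ conformally onto the unit disc, with coordinate $\zeta$. Transported objects keep their names, and logarithmic potentials in this subsection refer to $\zeta$. Define
$$g(\zeta)=\frac1{2\pi i}\int_{F_0}\frac{f_L(t)}{\zeta-t}\,dt.$$
The two side values of $g$ continue analytically across $F_0$, away from its endpoints. They satisfy $g_{\rm in}-g_{\rm out}=f_L$ and are locally bounded by $e^{O(L)}$.

Let $\tau=\nu+\nu'$, and let $\hat\tau$ be its balayage onto the unit circle. Then $G^\tau=\mathcal V^\tau-\mathcal V^{\hat\tau}$ in the disc, and $\tau+\xi=2\nu$.

Put $n=\lceil L|\nu|\rceil$. Choose monic polynomials $\omega_1,\omega_2$ of total degree $2n$, with zeros on the circle and on $I$ respectively. Require their zero-counting measures, divided by $L$, to tend to $\hat\tau$ and $\xi$. By grouping nearby zeros, we arrange that $\omega_2$ has only $o(L)$ distinct zeros.

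Counting linear conditions gives polynomials $P,Q$, not both zero, with $\deg P<n$ and $\deg Q\le n$, such that
$$\omega_1\text{ divides }Qg-P,\qquad \omega_2\text{ divides }Qg_{\rm out}-P.$$
Normalize the larger of their norms on the unit disc to be one. Set
$$E=\frac{Qg-P}{\omega_1\omega_2},\qquad U=\frac{P-Qg_{\rm out}}{f_L},\qquad V=\frac{Qg_{\rm in}-P}{f_L}.$$
Then $U+V=Q$. The function $E$ is holomorphic off $F_0$ and is $O(\zeta^{-n-1})$ at infinity. It is locally bounded by $e^{O(L)}$; near the circle this follows from the maximum principle.

Pass to exponents $q,\mathsf e,u,v$ of $Q,E,U,V$. The normalization excludes $q\equiv\mathsf e\equiv-\infty$, because $P=Qg-E\omega_1\omega_2$.

**Lemma 5.2.** *Put $H^*=\mathcal V^\nu-Y_{\rm in}$, which is harmonic in $\mathcal N$. There is a finite constant $c$ such that*
$$q=c-\mathcal V^\nu,\qquad \mathsf e=c-1+\mathcal V^\nu\quad\text{off }F_0,$$
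$$v=c-H^*,\qquad u=c-H^*-\chi\quad\text{in }\mathcal N.$$

*Proof.* Consider the subharmonic function
$$\Phi^*=\max(q+\mathcal V^\nu,\ \mathsf e-\mathcal V^\nu+1)\qquad\text{on }\mathbb C\setminus F_0.$$
By (3.4) and $\tau+\xi=2\nu$, the expression $\mathsf e-2\mathcal V^\nu+1$ equals $v-Y$ on the inner side and $u-Y$ on the outer side. So near $F_0$, the function $\Phi^*$ differs from the function in Lemma 4.1 by the harmonic function $\mathcal V^\nu-G^\nu$. It extends across the tails, and in $\mathcal N$
$$\Phi^*=\max(H^*+v,\ H^*+u+\chi).$$
Since $\omega_2$ divides $U$, the function $u+\chi$ is subharmonic or identically $-\infty$. Hence $\Phi^*$ also extends across $\Gamma^\circ$.

The bound $|g|\le e^{O(L)}/\operatorname{dist}(\zeta,F_0)$ shows that $\Phi^*$ is bounded above near the endpoints of $\Gamma$ and $F_0$, so these points are removable. The degree bounds show that it is bounded above at infinity. It is therefore a finite constant $c$.

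One of $H^*+v$ and $H^*+u+\chi$ attains its maximum $c$, and so equals $c$ throughout $\mathcal N$. Thus $\mathsf e-\mathcal V^\nu+1=c$ on one side of $\Gamma$. By the maximum principle this holds on the whole connected set $\mathbb C\setminus F_0$. It then holds on both sides of $\Gamma$, so both functions equal $c$ in $\mathcal N$.

On the inner side, $u-v=-\chi>0$. Hence $q=u=c-\mathcal V^\nu$ there. One more application of the maximum principle gives this identity off $\Gamma$. ∎

By Lemma 5.2, the zero-counting measures of $Q$, divided by $L$, tend to $\nu$. Also, in the disc and off $F_0$,
$$L^{-1}\log|g-P/Q|\to G^\tau-1\qquad\text{in }L^1_{\rm loc}.$$
Choose a closed concentric annulus in the disc that surrounds $F_0$ and on which $G^\tau<\epsilon$. By (P1), (P3) and Cartan's lemma, for large $L$ it contains a concentric circle on which $|g-P/Q|\le e^{-(1-\epsilon)L}$. Let $\mathcal C_L$ be the preimage of this circle in $D$.

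Let $r_L$ be the sum of the principal parts, in the variable $z$, of $(P/Q)\circ\zeta$ inside $\mathcal C_L$. Apply $(2\pi i)^{-1}\oint_{\mathcal C_L}(\cdot)\,dt/(z-t)$, with $z\in\Sigma$, to $(P/Q)\circ\zeta$ and to $g\circ\zeta$. The results are $r_L(z)$ and, by Fubini's theorem, the integral in (5.1). Consequently
$$\|f_L-r_L\|_\Sigma=O(e^{-(1-\epsilon)L}).\tag{5.2}$$
The function $r_L$ vanishes at infinity and has at most $n$ poles, all in a fixed compact set $K\subset D$.

### 5.2. The residues up to a small factor

We now return to the variable $z$.

**Lemma 5.3.** *There are monic polynomials $S$ of degree $o(L)$, with zeros in $K$, such that the finite poles of $Sr_L$ are simple and have residues of modulus at most $e^{(\sigma+\epsilon)L+o(L)}$.*

*Proof.* Choose domains $\mathcal N_1\Subset\mathcal N_2\Subset\mathcal N_3\Subset\mathcal N$ that lie inside every $\mathcal C_L$ and in $\operatorname{Re}z>-\sigma-\epsilon$. Put $\psi=U/V$ and $h=\psi'/\psi$. Since
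$$P/Q=g_{\rm out}+f_L\,\frac{\psi}{1+\psi},$$
the poles of $r_L$ in $\mathcal N_3$ are the zeros of $1+\psi$. At such a zero $p$, of order $j\le n$, the function $h$ is holomorphic. Moreover $hr_L$ has a simple pole there, with residue $jf_L(p)$, because $h\psi/(1+\psi)=\psi'/(1+\psi)$.

By Lemma 5.2, $v$ is harmonic and $u$ has Riesz measure $\xi$. Thus $V$ and $U/\omega_2$ have $o(L)$ zeros in $\mathcal N_3$, and $UV$ has $o(L)$ distinct zeros there. Let $\Pi$ be the monic polynomial with a simple zero at each of these points $z_i$.

After the zeros are divided out, the logarithms of $|U|$ and $|V|$ are harmonic and locally $O(L)$. Hence, locally uniformly in $\mathcal N_3$,
$$h=\sum_i\frac{m_i}{z-z_i}+O(L),\qquad \sum_i|m_i|=O(L).$$
So $h\Pi$ is holomorphic and locally bounded by $e^{o(L)}$. By (P1), $h/L\to-2\partial\chi$ in $L^1_{\rm loc}$, and this limit is nonzero almost everywhere. It follows that $h\Pi$ has exponent zero.

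Let $S_1$ be the monic polynomial formed from the zeros of $h\Pi$ in $\mathcal N_2$. By (P3), it has degree $o(L)$, and
$$S_1/h=\Pi\cdot S_1/(h\Pi)$$
is holomorphic and bounded by $e^{o(L)}$ on $\mathcal N_1$. Thus the poles of $S_1r_L=(S_1/h)(hr_L)$ in $\mathcal N_1$ are simple and have residues of the required size.

Let $S_2$ be the monic polynomial formed from the poles of $r_L$ outside $\mathcal N_1$, with multiplicity. Its degree is at most $(\nu(\Gamma\setminus\mathcal N_1)+o(1))L$. Let $\mathcal N_1$ exhaust $\Gamma^\circ$ sufficiently slowly as $L\to\infty$, and take $S=S_1S_2$. ∎

### 5.3. Splitting the exceptional poles

*Proof of Proposition 5.1.* Let $d=\deg S$ and $\sigma'=\sigma+\epsilon$. If $d=0$, then $r_L$ suffices. Otherwise write
$$Sr_L=\Pi_0+\sum_j\frac{b_j}{z-p_j},\qquad \deg\Pi_0<d,\quad |b_j|\le e^{\sigma'L+o(L)}.$$
On $[0,1]\subset\Sigma$ we have $|\Pi_0|\le e^{\sigma'L+o(L)}$. Since $d=o(L)$, the Bernstein–Walsh inequality gives the same bound on every compact set.

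Put $\delta=L^{-2}e^{-\epsilon L}$. The values $S(p_j)$ and the critical values of $S$ form a set of $O(L)$ points. Choose $t\in[e^{-\epsilon L},2e^{-\epsilon L}]$ at distance at least $\delta$ from the moduli of all these points. Fix an integer $J>2/\epsilon$, and define
$$r=r_L\,\frac{S^J}{S^J-t^J}=\frac1J\sum_{\omega^J=1}\frac{Sr_L}{S-\omega t}.$$
On $\Sigma$ we have $|S|\ge e^{-o(L)}$. Hence $\|r-r_L\|_\Sigma\le e^{-2L}$ for large $L$.

The function $r$ vanishes at infinity and has at most $n+Jd$ poles, all simple. The set $\{|S|\le3e^{-\epsilon L}\}$ lies within distance $o(1)$ of $K$. All poles therefore stay in a fixed compact subset of $D$.

At $p_j$, the residue of $r$ has modulus at most $|b_j|/\delta$. Now let $S(y)=\omega t$. The branch of $S^{-1}$ through $y$ is holomorphic and uniformly bounded on the disc of radius $\delta$ about $\omega t$. Cauchy's estimate gives $1/|S'(y)|=O(1/\delta)$. Also $|y-p_j|\ge\delta e^{-o(L)}$, since $|S(y)-S(p_j)|\ge\delta$ and $|S'|\le e^{o(L)}$ on compact sets. The residue at $y$ therefore has modulus at most $\delta^{-2}e^{\sigma'L+o(L)}$.

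Altogether, $\mathcal M(r)\le e^{(\sigma+3\epsilon)L+o(L)}$. With (5.2), this proves the proposition. ∎

## 6. The trade-off and its consequences

### 6.1. Proof of Theorems 1.1 and 1.2

*Uniqueness.* Let two pairs be admissible for the same $\sigma$, with measures $\nu_1,\nu_2$. Apply Proposition 5.1 to the first pair, letting $\epsilon\to0$ slowly. The resulting sequence satisfies the hypotheses of Proposition 4.2 for both pairs. Thus $|\nu_2|\le|\nu_1|$, and equality follows by symmetry. The rigidity statement then gives $\nu_1=\nu_2$.

The segments $I$ therefore coincide. The two maps $X/\ell$ have the same image and fix $0$ and $\infty$, so they differ by a dilation of $w$. Hence the ratios $\lambda$ agree, and (3.3) determines $w_1$.

For $\sigma\in(0,\sigma_\beta]$, the number $\lambda$ is now the unique zero of $\mathcal P(\cdot,\sigma)$ on the compact interval $[1,\infty]$. It depends continuously on $\sigma$. So does the right side of (1.5), which we denote by $\Psi(\sigma)$.

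*The limit.* Let $\sigma\le\sigma_\beta$. Proposition 4.2 gives $\liminf N_\beta(L,\sigma L)/L\ge\Psi(\sigma)$, even with $\mathcal M_0$ in the constraint.

For the reverse inequality, take $\sigma_1<\sigma$ and $\epsilon$ so small that $\sigma_1+\epsilon\le(1-\epsilon)\sigma$. Apply Proposition 5.1 to $\sigma_1$, with $L/(1-\epsilon)$ in place of $L$. This gives
$$\limsup N_\beta(L,\sigma L)/L\le(\Psi(\sigma_1)+\epsilon)/(1-\epsilon).$$
Let $\epsilon\to0$ and then $\sigma_1\to\sigma$.

At $\sigma=\sigma_\beta$ we have $w_1=w_2$, and (3.1) gives $\Psi(\sigma_\beta)=1/\log(1/\rho_\beta)$. The lower bound for this pair uses no residue condition. The limit is therefore the same for all larger $\sigma$.

*Strict monotonicity and the pole law.* The function $\Psi$ is nonincreasing. Suppose that $\Psi(\sigma_1)=\Psi(\sigma_2)$ with $\sigma_1<\sigma_2\le\sigma_\beta$. An optimal sequence for $\sigma_1$ is then optimal for $\sigma_2$, so the two measures agree by Proposition 4.2. This is impossible, because their supports have different leftmost abscissas.

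Theorem 1.2 follows from Propositions 3.3 and 4.2 and Lemma 3.2. ∎

### 6.2. The rate per pole and the working precision

**Corollary 6.1.** *Put $\kappa_\beta=\sigma_\beta\log(1/\rho_\beta)$.*

1. *Fix $\kappa>0$. Let $\varepsilon_n$ be the infimum of the errors of functions with at most $n$ poles, all simple, and with $\mathcal M\le e^{\kappa n}$. Then*
$$\varepsilon_n^{1/n}\to e^{-1/\Psi_\beta(\sigma)},$$
*where $\sigma$ is the unique solution of $\sigma/\Psi_\beta(\sigma)=\kappa$. The limit equals $\rho_\beta$ exactly when $\kappa\ge\kappa_\beta$.*
2. *Let $r_n$ have at most $n$ poles, all simple, and let $\|e^{-z}-r_n\|_\Sigma^{1/n}\to\rho_\beta$. Then $\liminf\mathcal M_0(r_n)^{1/n}\ge e^{\kappa_\beta}$.*
3. *Fix $0<t<1$. As $\mathsf u\downarrow0$, the least number of simple poles for which $\|e^{-z}-r\|_\Sigma+\mathsf u\mathcal M(r)\le\mathsf u^t$ is asymptotic to*
$$t\,\Psi_\beta\bigl((1-t)/t\bigr)\log(1/\mathsf u).$$

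*Proof.* The function $\sigma/\Psi_\beta(\sigma)$ increases continuously and strictly from $0$ to $\infty$. Put $L=n/\Psi_\beta(\sigma)$, so that $\kappa n=\sigma L$. For fixed $a>0$, Theorem 1.1 gives $N_\beta(aL,\sigma aL)=(a+o(1))n$. By monotonicity in the second argument, $N_\beta(aL,\kappa n)$ is eventually less than $n$ if $a<1$ and greater than $n$ if $a>1$. This proves statement 1.

If statement 2 failed, a subsequence would satisfy the hypotheses of Proposition 4.2, after scaling, with $L=n\log(1/\rho_\beta)$ and some $\sigma<\sigma_\beta$. This would give $\Psi_\beta(\sigma)\le\Psi_\beta(\sigma_\beta)$, a contradiction.

For statement 3, put $p=\log(1/\mathsf u)$. The required number lies between $N_\beta(tp,(1-t)p)$ and $N_\beta(tp+\log2,(1-t)p-\log2)$. Now use the continuity of $\Psi_\beta$. ∎

The point $-\kappa_\beta$ is where the limiting arc of [14] crosses the real axis. On the half-line, $\kappa_0\approx0.392$. In the error model of statement 3, Halphen's rate can then deliver about $85\%$ of the working digits.

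### 6.3. The two ends of the curve

**Proposition 6.2.** *For fixed $\beta$,*
$$\Psi_\beta(\sigma)=\frac{2}{\pi(\pi-\beta)}\log\frac1\sigma+O(1)\qquad(\sigma\downarrow0),$$
$$0<\Psi_\beta(\sigma_\beta-s)-\Psi_\beta(\sigma_\beta)=O\Bigl(\frac{s}{\log(1/s)}\Bigr)\qquad(s\downarrow0).$$

*Proof. Small $\sigma$.* By (3.3), $w_1\to0$. We claim that $w_2$ stays away from zero. The first equation in (1.4) says that $\operatorname{Re}\int_{w_2}^A\phi\,dX=0$. If $w_2\to0$, then $|\phi X'|=O(|w-w_2|^{-1/2})$ uniformly on the segment $[w_2,A]$. Dominated convergence would give $\operatorname{Re}T_*(A)=0$, contrary to (3.1).

Hence $\lambda\to\infty$, and $b$ also stays away from zero. Multiply $X$ by a positive constant, which changes neither (1.4) nor (1.5). Uniformly on $[0,w_1]\cup[0,A]$ we then have
$$X'=\frac{w^{\alpha-1}(1+O(|w|))}{\sqrt{w_1-w}},\qquad \phi X'=\frac{C_\beta}{\eta}\,\frac{1+O(|w|^\eta)}{\sqrt{w(w_1-w)}}.$$
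It follows that $X(w_1)\asymp w_1^\eta$ and
$$T(w_1)=\frac{C_\beta}\eta\bigl(\pi+O(w_1^\eta)\bigr),\qquad \operatorname{Im}T(A)=\frac{C_\beta}\eta\log\frac1{w_1}+O(1).$$
Thus $\sigma\asymp w_1^\eta$ and $\Psi_\beta=\pi^{-2}\log(1/w_1)+O(1)$. This is the first assertion.

*The threshold.* Write $w_{1,2}=w_0\mp\epsilon$. By continuity, $w_0\to w_*$ and $\epsilon\to0$. With $k(w)=\alpha w^{\alpha-1}$, the definition of $b$ gives
$$b-w_0=\frac{\epsilon^2k'(w_0)}{2k(w_0)}+O(\epsilon^4).$$
On $[0,A]$ we have $X'=k(1+O(\epsilon^2))$. Hence $T(A)=T_*(A)+O(\epsilon^2)$, and the increment of $\Psi_\beta$ is $O(\epsilon^2)$.

For $f=k$ and for $f=\phi k$, Taylor expansion at $w_0$ gives
$$\int_0^{w_1}\frac{f(w)(b-w)\,dw}{\sqrt{(w_0-w)^2-\epsilon^2}}=\int_0^{w_0}f\,dw+\Bigl[(b-w_0)f(w_0)-\frac{\epsilon^2}2f'(w_0)\Bigr]\log\frac1\epsilon+O(\epsilon^2).$$
For $f=k$ the bracket is $O(\epsilon^4)$, so $X(w_1)=w_0^\alpha+O(\epsilon^2)$. For $f=\phi k$ it is $-\frac12\epsilon^2\phi'(w_0)k(w_0)+O(\epsilon^4)$, which is positive and of order $\epsilon^2$.

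Since $T(w_1)=T_*(w_*)+O(\epsilon^2)$, we obtain $w_*-w_0\asymp\epsilon^2\log(1/\epsilon)$. Therefore $s\asymp\epsilon^2\log(1/\epsilon)$, and the second assertion follows. ∎

Thus $\Psi_\beta$ has zero derivative at the threshold. A small reduction of the cancellation exponent costs no poles to first order.

## 7. Conclusions

The best geometric rate under an exponential residue bound is determined by the classical sector differential and one vertical slit. The slit appears at the threshold $\sigma_\beta$ and becomes the straight part of the limiting pole arc. On that segment, the pole density is the larger of the two one-sided charges.

The results concern complete partial fractions with simple poles, for fixed $\beta$ and $\sigma$, and they are exact on the exponential scale only. They do not give error prefactors or a stable algorithm for computing the approximants. They also do not restrict evaluation schemes that use repeated poles or products of factors.
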